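# A Sharp Threshold for Local Computation in Distributed Riemannian PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The eigensolver CEDRE of Huang & Pan (2020) saves communication by taking $m$ corrected local gradient steps of size $\eta$ per round and keeping the result of one random machine. We ask whether this local work can change which eigenvector is found, and locate the threshold to within one local step. Let $\sigma$ bound the distance between the local and global covariance matrices. If $\sigma\eta(m+1)\le1$, randomly initialized CEDRE converges to the leading eigenvector with probability one. If $\sigma\eta m>1$, there are instances with four machines on which it converges linearly to an eigenvector orthogonal to the leading one, with probability tending to one as the dimension grows. This happens although the limit is linearly unstable for every individual machine. For a slightly smaller step size, we also bound the number of rounds needed from a random start.

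## 1. Introduction

The first principal component of a dataset with covariance matrix $A$ solves

$$\min_{w\in\mathbb R^d,\ \|w\|=1}F(w)=-\tfrac12w^\top Aw. \tag{1}$$

We write $\lambda$ for the largest eigenvalue of $A$, $v$ for its eigenvector, and $\delta>0$ for the eigengap. In distributed PCA, machine $k$ holds a local covariance matrix $A_k\succeq0$, and

$$A=\frac1K\sum_{k=1}^KA_k,\qquad \|A_k-A\|\le\sigma\quad\text{for all }k. \tag{2}$$

With $n$ i.i.d. samples of squared norm at most $b$ per machine, (2) holds with high probability for $\sigma$ of order $b/\sqrt n$, up to logarithms.

A small $\sigma$ allows local computation to replace communication. Garber et al. (2017) use it to precondition the linear systems of a shift-and-invert method. CEDRE (Huang & Pan, 2020) needs no shift: it takes $m$ local steps on the sphere along a surrogate gradient. Its authors show that the gradient of $F$ becomes small when $12(\sigma\eta m)^2+\eta\lambda\le1$. However, the gradient vanishes at every eigenvector, and their argument that the limit is $v$ uses an inequality that fails near the other eigenvectors (Section 2.1).

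For $m=1$ the method is Riemannian gradient descent, which almost surely avoids these points. *How many local steps can be taken before this property is lost?* One might expect that it is never lost, since near an eigenvector every round acts as a gradient step with a positive definite preconditioner, whatever $m$ is.

In this paper we show that it is lost abruptly at $m_*=\lfloor1/(\sigma\eta)\rfloor$. For $m<m_*$, the probability of missing $\pm v$ from a random start is zero on every instance (Theorem 1). For $m>m_*$, the supremum of this probability over instances is one (Theorem 2). The failure cannot be detected from the gradient norm, which tends to zero linearly. We also prove that the round complexity $\mathcal O((\sigma/\delta)\log(1/\epsilon))$ stated for CEDRE is attained from a random start, after an initial stage whose length does not depend on $\epsilon$ (Corollary 1).

The two sides of the threshold need different techniques. The first is a bound on the distance travelled in a round that loses less than one step against the continuous flow. The second is a pair of machines whose Jacobians at a saddle point are both unstable, but have a finite product equal to zero.

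## 2. Preliminaries

Let $\mathcal M$ be the unit sphere in $\mathbb R^d$, $d\ge2$, and let $P_w=I-ww^\top$. The Riemannian gradient is $\tilde\nabla f(w)=P_w\nabla f(w)$, and vectors are transported to $w$ by $P_w$. The exponential map

$$R_w(\xi)=\cos\|\xi\|\,w+\frac{\sin\|\xi\|}{\|\xi\|}\,\xi$$

is real analytic, and is 1-Lipschitz on each tangent space. We put $f_k(w)=-\frac12w^\top A_kw$, $E_k=A-A_k$ and $\tau=\eta m$.

### 2.1. The Limits of Gradient Domination

We measure the error by $g(w)=w^\top Hw=2(F(w)-F(v))$, where $H=\lambda I-A$. Then $1-(v^\top w)^2\le g(w)/\delta$. Since $H^2\succeq\delta H$,

$$\|\tilde\nabla F(w)\|^2=w^\top H^2w-g(w)^2\ge g(w)\,(\delta-g(w)). \tag{3}$$

This gives gradient domination on $\{g\le\delta/2\}$.

Lemma 2 of Huang & Pan (2020) asserts gradient domination with constant $2/\delta$ whenever $v^\top w\ne0$. To test this, take a second eigenvector $v_2$ and $w=\sin\theta\,v+\cos\theta\,v_2$. Then

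$$\frac{F(w)-F(v)}{\|\tilde\nabla F(w)\|^2}=\frac1{2\delta\sin^2\theta},$$

which is unbounded. Moreover, $v_2$ is a fixed point of CEDRE, so by continuity no rate can be uniform over all starts with $v^\top w\neq0$. Global convergence therefore needs a separate argument.

## 3. Algorithm

Algorithm 1 is CEDRE with full local gradients and random selection (option I of Huang & Pan). We follow its global iterates, without restarts. With anchor $x$, machine $k$ uses the surrogate gradient

$$G(w)=\tilde\nabla f_k(w)-P_w\big(\tilde\nabla f_k(x)-\tilde\nabla F(x)\big). \tag{4}$$

**Algorithm 1** CEDRE with random selection

1. **Input:** $\tilde w_0\in\mathcal M$, local length $m$, step size $\eta$.
2. **For** $s=0,1,2,\dots$:
   - Set $x=w_0=\tilde w_s$ and compute $\tilde\nabla F(x)$ using all machines.
   - Draw $k$ uniformly from $\{1,\dots,K\}$, independently of the past.
   - On machine $k$, set $w_{j+1}=R_{w_j}(-\eta G(w_j))$ for $j=0,\dots,m-1$.
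   - Set $\tilde w_{s+1}=w_m$.

We denote the map $x\mapsto w_m$ by $\Psi_k$. Throughout, we assume (2) and

$$\eta(\lambda+2\sigma)\le\tfrac12. \tag{5}$$

The original choice $\eta=1/(4\lambda)$ satisfies (5) when $\sigma\le\lambda/2$.

## 4. Convergence Analysis

The lemmas are proved in Appendix A and the theorems in Appendix B. We first identify the function that a machine minimizes.

**Lemma 1.** *Let $Q=E_k-(x^\top E_kx)I$, so that $\|Q\|\le2\sigma$. Then*

$$G(w)=\tilde\nabla F(w)+P_wQ(w-x),$$

*which is the Riemannian gradient of $\phi(w)=F(w)+\frac12(w-x)^\top Q(w-x)$.*

A round thus decreases $F$ if the decrease of $\phi$ exceeds $\sigma\|w_m-x\|^2$. The usual descent lemma compares these quantities with the loss of a factor depending on $\eta\lambda$. The next lemma removes that factor.

**Lemma 2.** *Suppose $\sigma\eta(m+1)\le1$. Put $\gamma=1-\sigma\eta(m+\frac23)>0$ and $D_j=\phi(x)-\phi(w_j)$. Then $D_j$ is nondecreasing, and for $0\le j\le m$,*

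$$\tfrac34\eta\sum_{i<j}\|G(w_i)\|^2\le D_j,\qquad \|w_j-x\|^2\le\eta\big(m+\tfrac23\big)D_j,$$

$$\gamma D_j\le F(x)-F(w_j)\le2D_j.$$

**Lemma 3.** *Let $u$ be a unit eigenvector of $A$ with eigenvalue $\mu$. On $u^\perp$, define $\mathcal H=\mu I-A$ and $X_k=\mathcal H+P_u\big(E_k-(u^\top E_ku)I\big)P_u$. For every $m$, we have $\Psi_k(u)=u$, and the Jacobian of $\Psi_k$ at $u$ is*

$$M_k=I-\psi(X_k)\mathcal H,\qquad\text{where }\ \psi(a)=\eta\sum_{j=0}^{m-1}(1-\eta a)^j.$$

*Moreover $\psi(X_k)\succ0$. If $\mu<\lambda$, every convex combination of the $M_k$ has an eigenvalue larger than 1.*

We can now state the two sides of the threshold.

**Theorem 1.** *Suppose $\sigma\eta(m+1)\le1$, and fix any sequence of machines.*

*(a) From every start, $F(\tilde w_s)$ is nonincreasing and $\tilde w_s$ converges to an eigenvector of $A$. For almost every start, the limit is $\pm v$.*

*(b) If $g(\tilde w_s)\le\delta/2$, then*

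$$g(\tilde w_{s+1})\le\Big(1-\frac{\gamma\tau\delta}{11+2\tau\delta}\Big)g(\tilde w_s).$$

By Fubini's theorem, Algorithm 1 then converges to $\pm v$ with probability one from any initial distribution with a density.

**Theorem 2.** *Let $\lambda\ge3\sigma$ and $\eta$ satisfy (5), let $\sigma\eta m>1$, and let $K\ge4$. There are constants $\delta,\kappa,C>0$, independent of $d$, with the following property. For every $d\ge3$ there are positive definite $A_1,\dots,A_K$ satisfying (2), whose mean has largest eigenvalue $\lambda$ and eigengap $\delta$, on which Algorithm 1 with a uniformly random start converges linearly to an eigenvector orthogonal to $v$ with probability at least $1-Cd^{-\kappa}$.*

The only local length covered by neither theorem is $m=\lfloor1/(\sigma\eta)\rfloor$.

In Theorem 2, the saddle has one escape direction, $v$, and one stiff stable direction. To first order, machine 1 removes the stiff component in a single round. Machine 2 sees almost no curvature and overshoots in the stiff direction. Above the threshold, the overshoot grows faster than the escape component, so a run of rounds on machine 2 can turn the escape direction into the stiff one. Machine 1 then removes it. Random selection keeps producing this pattern.

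### 4.1. The Averaging Strategy

Suppose the outputs of *all* machines are combined by sign-fixed or geodesic averaging (options II and III of Huang & Pan). Both rules linearize to the arithmetic mean, so the Jacobian at an eigenvector is $\frac1K\sum_kM_k$. By Lemma 3, every non-leading eigenvector is then linearly unstable for all $m$. The same holds if one fixed machine is always used. The attraction in Theorem 2 is caused by switching between machines.

Averaging over a random subset does not remove it. **Theorem 2 remains true if each round averages $r$ uniformly sampled machines by either rule, provided $K\ge4r$.**

The attraction also survives perturbation. For $d=3$, convergence to the second eigenvector has positive probability on an open set of tuples $(A_1,\dots,A_K)$. Such tuples therefore arise with positive probability from i.i.d. Gaussian data with $n\ge3$. Both extensions are proved with Theorem 2.

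### 4.2. The Cost of a Random Start

Theorem 1(a) does not say when the region $\{g\le\delta/2\}$ is reached. Reducing the step size by a polylogarithmic factor gives a bound that needs no eigengap.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds. Let $p\in(0,1)$, $\Lambda\ge\log(e\,dmS/p)$, $S\ge3\Lambda$ and $\max\{\eta\lambda,\sigma\eta m\}\le c/\Lambda^2$. For every fixed sequence of machines, with probability at least $1-p$ over a uniform start,*

$$g(\tilde w_S)\le\frac{C\Lambda}{\eta mS}.$$

**Corollary 1.** *Let $\delta\le\sigma\le\lambda/2$ and $m=\lfloor\lambda/\sigma\rfloor$, and let $\Lambda$ be a large constant times $\log(d\lambda/(p\delta))$. From a uniform start, run $\Theta(\sigma\Lambda^3/\delta)$ rounds with $\eta=c/(\lambda\Lambda^2)$, then continue with $\eta=1/(4\lambda)$. With probability at least $1-p$, we have $1-(v^\top\tilde w_s)^2\le\epsilon$ after*

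$$\mathcal O\Big(\frac\sigma\delta\Big(\Lambda^3+\log\frac1\epsilon\Big)\Big)\ \text{ rounds.}$$

Indeed, Theorem 3 gives $g\le\delta/2$ after the first stage. In the second stage $\gamma\ge\frac12$ and $\tau\ge1/(8\sigma)$, so Theorem 1(b) applies.

## 5. Related Work

Gradient corrections like (4) appear in DANE (Shamir et al., 2014) and SCAFFOLD (Karimireddy et al., 2020). It is known from this literature that the useful amount of local work scales inversely with the dissimilarity of the Hessians. Murata & Suzuki (2022) obtain second-order guarantees for a corrected local method by injecting noise. We know of no earlier sharp threshold for saddle avoidance in such methods, and no earlier example of an attracting saddle.

For preconditioned eigensolvers, Alimisis et al. (2024) prove convergence with a fixed preconditioner under a condition on the initial angle. In CEDRE the effective preconditioner changes with both the iterate and the machine. Corollary 1 concerns CEDRE itself and does not improve on the $\sqrt{\sigma/\delta}$ dependence of Garber et al. (2017).

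Lee et al. (2019) show that many deterministic first-order methods almost surely avoid strict saddles, and Cheridito et al. (2022) relax the regularity required of the update map. Theorem 1(a) follows their scheme of pulling back a local null set. Our comparisons of two orbits separated along an escape direction follow Jin et al. (2017). In general, escape without noise can take exponential time (Du et al., 2017).

Stabilization by multiplicative noise is classical (Arnold et al., 1983). The closest work to Theorem 2 is that of Ziyin et al. (2022), who show that SGD can converge to a local maximum. There, the maximum is a minimum of some of the sampled losses. Here, every round uses the exact global gradient, and the limit is unstable for every sampled map.

## 6. Conclusion

The number of local steps for which CEDRE is sure to find the leading eigenvector is $1/(\sigma\eta)$, up to one step. Beyond it, sampling machines can make a saddle point attract almost all random starts.

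This is a worst-case statement under (2). We do not claim that the trapping instances are typical of i.i.d. data, and our constants $\delta$ and $\kappa$ deteriorate as $\sigma\eta m\downarrow1$. It remains open whether a bound like Theorem 3 holds all the way up to the threshold.

## Appendix A. Proofs of Lemmas

### A.1. Proof of Lemma 1

We have $\tilde\nabla f_k(w)=\tilde\nabla F(w)+P_wE_kw$, $\ P_wE_kw=P_wQw$ and $P_xE_kx=Qx$. Substituting these in (4) gives the claim. ∎

### A.2. Proof of Lemma 2

On $\mathcal M$ we have $\phi(w)=-\frac12w^\top A_kw-w^\top Qx+\text{const}$, with $\|Qx\|=\|P_xE_kx\|\le\sigma$. Along a unit-speed great circle, $\phi$ therefore has the form $h=h_1+h_2+\text{const}$, where $h_i(t)$ is a linear combination of $\cos it$ and $\sin it$. Since $0\preceq A_k\preceq(\lambda+\sigma)I$,

$$|h_1'|,\,|h_1''|\le\sigma,\qquad |h_2'|\le\tfrac12(\lambda+\sigma),\qquad|h_2''|\le\lambda+\sigma.$$

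Put $\xi_j=-\eta G(w_j)$, $\theta_j=\|\xi_j\|$ and $a_j=\eta(\phi(w_j)-\phi(w_{j+1}))$. By (5), $\eta|h''|\le\frac12$ and $\theta_j\le\frac38$. On the great circle of step $j$ we have $-\eta h'(0)=\theta_j$. Hence

$$a_j\ge\tfrac34\theta_j^2\qquad\text{and}\qquad h'(\theta_j)\le0. \tag{6}$$

This proves the monotonicity of $D_j$ and the first inequality.

Next, checking on sines and cosines gives the exact rule

$$h_i(\theta)-h_i(0)=\frac{\tan(i\theta/2)}{i}\big(h_i'(0)+h_i'(\theta)\big),\qquad i=1,2.$$

With $\theta=\theta_j$, it follows that

$$h(0)-h(\theta)=-\frac{\tan\theta}2\big(h'(0)+h'(\theta)\big)+\Big(\frac{\tan\theta}2-\tan\frac\theta2\Big)\big(h_1'(0)+h_1'(\theta)\big).$$

For $\theta\le\frac38$, the coefficient of the last term lies in $[0,\theta^2/16]$. By (6), replacing $\tan\theta$ by $\theta$ can only decrease the first term. Let $\xi_j^+$ be the parallel transport of $\xi_j$ to $w_{j+1}$ along the step. Then

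$$a_j\ge\tfrac12\big(\theta_j^2+\langle\xi_j^+,\xi_{j+1}\rangle\big)-\tfrac18\eta\sigma\theta_j^2.$$

Set $\ell_j=\frac12\|\xi_j^++\xi_{j+1}\|$. Using (6) on the last term gives

$$\big(1+\tfrac{\eta\sigma}6\big)a_j\ge\ell_j^2+\tfrac14(\theta_j^2-\theta_{j+1}^2).$$

For $j\ge1$, sum this over the first $j-1$ steps and use (6) for the last step:

$$\big(1+\tfrac{\eta\sigma}6\big)\eta D_j\ge\tfrac14\theta_0^2+\sum_{i=0}^{j-2}\ell_i^2+\tfrac12\theta_{j-1}^2. \tag{7}$$

The midpoints of steps $i$ and $i+1$ are $R_{w_{i+1}}(-\xi_i^+/2)$ and $R_{w_{i+1}}(\xi_{i+1}/2)$, so they are at most $\ell_i$ apart. Passing through the midpoints gives

$$\|w_j-x\|\le\tfrac12\theta_0+\sum_{i=0}^{j-2}\ell_i+\tfrac12\theta_{j-1}.$$

By Cauchy–Schwarz, (7) and $\sigma\eta(m+1)\le1$,

$$\|w_j-x\|^2\le\big(j+\tfrac12\big)\big(1+\tfrac{\eta\sigma}6\big)\eta D_j\le\eta\big(m+\tfrac23\big)D_j.$$

Finally, $\phi(x)=F(x)$ and

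$$|\phi(w_j)-F(w_j)|\le\sigma\|w_j-x\|^2\le(1-\gamma)D_j, \tag{8}$$

which gives the last pair of inequalities. ∎

### A.3. Proof of Lemma 3

If $x=u$, then $G(u)=0$, so $\Psi_k(u)=u$. By Lemma 1, the first-order perturbations $y_j\in u^\perp$ of the local iterates obey

$$y_{j+1}-y_0=(I-\eta X_k)(y_j-y_0)-\eta\mathcal Hy_0.$$

Hence $y_m=M_ky_0$. The matrix $X_k$ is the compression of $(u^\top A_ku)I-A_k$, so $\eta\|X_k\|\le\frac12$ and $\psi(X_k)\succ0$.

A convex combination of the $M_k$ equals $I-T\mathcal H$ with $T\succ0$, and is similar to $I-T^{1/2}\mathcal HT^{1/2}$. If $\mu<\lambda$, then $v\in u^\perp$ and $v^\top\mathcal Hv<0$. Sylvester's law of inertia gives an eigenvalue larger than 1. ∎

## Appendix B. Proofs of Theorems

### B.1. Proof of Theorem 1

**Convergence to an eigenvector.** Let $c_0=\frac34\gamma\eta$. Since $G(x)=\tilde\nabla F(x)$, Lemma 2 gives, for all $x$ and $k$,

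$$F(x)-F(\Psi_k(x))\ge\max\Big\{c_0\|\tilde\nabla F(x)\|^2,\ \frac{\gamma\|\Psi_k(x)-x\|^2}{\eta(m+1)}\Big\}. \tag{9}$$

So the gradients tend to zero, and $F(\tilde w_s)$ decreases to $-\mu/2$ for some eigenvalue $\mu$.

Suppose $w^\top Aw$ is close to $\mu$, and let $\omega$ be the squared norm of the component of $w$ outside the $\mu$-eigenspace. Expanding in eigenvectors shows that $\|\tilde\nabla F(w)\|^2$ is at least a positive constant times $\omega$, while $|w^\top Aw-\mu|\le\lambda\omega$. By the first bound in (9), $F(\tilde w_s)+\mu/2$ eventually decays geometrically. By the second, the steps are summable. Thus $\tilde w_s$ converges to an eigenvector.

**Orbits that stay near a non-leading eigenvector.** Let $u$ have eigenvalue $\mu<\lambda$. In the chart $y=P_uw$ near $u$, we have $F=F(u)+\frac12y^\top\mathcal Hy$. Expanding (9) to second order gives

$$y^\top\mathcal Hy-(M_ky)^\top\mathcal H(M_ky)\ge2c_0\|\mathcal Hy\|^2.$$

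Lemma 3 also gives $\|M_ky\|^2-\|y\|^2\le C_0\|\mathcal Hy\|\|y\|$ for some constant $C_0$.

Let $h_0$ be the smallest modulus of a nonzero eigenvalue of $\mathcal H$. Define $V(y)=-y^\top\mathcal Hy-\varepsilon\|y\|^2$, where $0<\varepsilon<\lambda-\mu$ and $C_0\sqrt{\varepsilon/h_0}\le c_0$. If $V(y)>0$, then $\|\mathcal Hy\|^2\ge h_0\varepsilon\|y\|^2$, and so

$$V(M_ky)-V(y)\ge\big(2c_0-C_0\sqrt{\varepsilon/h_0}\big)\|\mathcal Hy\|^2\ge c_0h_0\varepsilon\|y\|^2.$$

The maps $\Psi_k$ are $C^1$. Hence there is a closed ball $U$ around $u$ in the chart such that, for all $k$ and all $y,y'\in U$ with $V(y-y')>0$,

$$V\big(\Psi_k(y)-\Psi_k(y')\big)\ge V(y-y')+\tfrac12c_0h_0\varepsilon\|y-y'\|^2.$$

Since $V(y)\le\|\mathcal H\|\|y\|^2$, the value of $V$ grows geometrically along such a pair of orbits. They cannot both remain in $U$.

Now $V(v)>0$. For any fixed machine sequence, the closed set of points whose orbits remain in $U$ therefore meets each line parallel to $v$ at most once. This set has measure zero.

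**Pulling back.** The maps $\Psi_k$ need not be invertible. However, letting $\eta$ decrease to zero is a homotopy from $\Psi_k$ to the identity. So $\Psi_k$ has degree one and is surjective, and by Sard's theorem its Jacobian determinant is not identically zero. This determinant is analytic on a connected manifold, so it vanishes only on a null set. Elsewhere $\Psi_k$ is a local diffeomorphism. Consequently, preimages of null sets under $\Psi_k$ are null.

The interiors of finitely many balls $U$ cover the non-leading unit eigenvectors. An orbit converging to such an eigenvector remains in one ball from some round on. Its start thus lies in a countable union of null sets, which proves (a).

**The rate.** Let $x=\tilde w_s$ and $D=D_m$. Lemmas 1 and 2 give

$$\eta\sum_{j<m}\|\tilde\nabla F(w_j)\|^2\le2\eta\sum_{j<m}\big(\|G(w_j)\|^2+4\sigma^2\|w_j-x\|^2\big)\le\big(\tfrac83+8\big)D\le11D.$$

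Lemma 2 also gives $g(x)-4D\le g(w_j)\le g(x)\le\delta/2$. By (3), the left side above is at least $\frac12\tau\delta(g(x)-4D)$. Therefore $D\ge\tau\delta\,g(x)/(22+4\tau\delta)$. Part (b) follows from $g(x)-g(w_m)\ge2\gamma D$. ∎

### B.2. Proof of Theorem 2

**The instance.** By (5) and $\sigma\tau>1$, we have $m\ge2$. Choose $h\in(2/\tau,2\sigma)$, and then $\delta>0$ with

$$\delta<h-2/\tau,\qquad h+\delta<2\sigma.$$

Let

$$A=\operatorname{diag}(\lambda,\ \lambda-\delta-h)\oplus(\lambda-\delta)I_{d-2},$$

so that $v=e_1$. We have $h\psi(0)=h\tau>2$ and $h\psi(h)=1-(1-\eta h)^m<1$. Hence $h\psi(a_*)=1$ for some $a_*\in(0,h)$.

For $0\le\varepsilon<\sigma-(h+\delta)/2$, define

$$Q_1=\begin{pmatrix}0&0\\0&a_*-h\end{pmatrix},\qquad Q_2=\begin{pmatrix}\delta&\varepsilon\\\varepsilon&-h\end{pmatrix},\qquad E_i=(Q_i\oplus0)+\frac{h-\delta}2I\quad(i=1,2).$$

Set $E_3=-E_1$, $E_4=-E_2$, $E_k=0$ for $k>4$, and $A_k=A-E_k$. These matrices have mean $A$, and $\|E_k\|\le(h+\delta)/2+\varepsilon<\sigma$. Also $A_k\succ(\lambda-3\sigma)I\succeq0$.

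Almost surely, $\tilde w_0=y_0+\sqrt{1-\|y_0\|^2}\,u$, with $y_0\in\operatorname{span}(e_1,e_2)$ and a uniquely determined unit vector $u\perp e_1,e_2$. The space $\operatorname{span}(e_1,e_2,u)$ is invariant under all $A_k$, hence under the algorithm. The dynamics on it are those of the case $d=3$. The dimension enters only through $\mathbb E\|y_0\|^2=2/d$.

**A zero product.** At $u$, Lemma 3 applies with

$$\mathcal H=\operatorname{diag}(-\delta,h),\qquad X_1=\operatorname{diag}(-\delta,a_*),\qquad X_2=\begin{pmatrix}0&\varepsilon\\\varepsilon&0\end{pmatrix}.$$

Writing $\psi_\pm=\frac12(\psi(\varepsilon)\pm\psi(-\varepsilon))$, we obtain

$$M_1=\begin{pmatrix}(1+\eta\delta)^m&0\\0&0\end{pmatrix},\qquad M_2=\begin{pmatrix}1+\psi_+\delta&-\psi_-h\\\psi_-\delta&1-\psi_+h\end{pmatrix}.$$

At $\varepsilon=0$ we have $M_2=\operatorname{diag}(1+\tau\delta,\,1-\tau h)$, and $1-\tau h<-(1+\tau\delta)$. So for a small admissible $\varepsilon_0>0$, the matrix $M_2$ has real eigenvalues with $\nu_-<-\nu_+<0$.

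Since $m\ge2$, the function $\psi$ is strictly decreasing near zero, so $\psi_-\ne0$ at $\varepsilon_0$. Both off-diagonal entries of $M_2$ are then nonzero, which implies $\nu_+\ne(M_2)_{11}$. Therefore, for all integers $q\ge0$,

$$(M_2^q)_{11}=(1-\alpha)\nu_+^q+\alpha\nu_-^q,\qquad\alpha=\frac{\nu_+-(M_2)_{11}}{\nu_+-\nu_-}\ne0.$$

This is negative for some large $q$ of suitable parity. Fix that $q$. At $\varepsilon=0$ the same entry is positive, so it vanishes at some $\varepsilon\in(0,\varepsilon_0)$. With this $\varepsilon$,

$$M_1M_2^qM_1=0. \tag{10}$$

**Attraction.** Group the rounds into blocks of length $q+2$. Each block independently uses the machines $1,2,\dots,2,1$ with probability $p_0=K^{-(q+2)}$.

Work in the chart $y=P_uw$. There is $B\ge1$ such that, on a small ball, any composition of at most $q+2$ rounds stays in the chart and multiplies $\|y\|$ by at most $B$. Choose $\beta\in(0,1]$ with $(1-p_0)B^\beta\le1-p_0/2$. By (10), there is a smaller ball of radius $\varrho$ on which the special block has Lipschitz constant less than $4^{-1/\beta}$.

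Let $Y_i$ be the position after $i$ blocks. Whenever $\|Y_i\|\le\varrho$,

$$\mathbb E\big[\|Y_{i+1}\|^\beta\,\big|\,Y_0,\dots,Y_i\big]\le(1-p_0/4)\,\|Y_i\|^\beta.$$

Thus $(1-p_0/4)^{-i}\|Y_i\|^\beta$, stopped when $\|Y_i\|$ first exceeds $\varrho$, is a nonnegative supermartingale. The probability that it is ever stopped is at most

$$\varrho^{-\beta}\,\mathbb E\|y_0\|^\beta\le\varrho^{-\beta}(2/d)^{\beta/2}.$$

A nonnegative supermartingale is almost surely bounded. So if it is never stopped, $Y_i\to0$ geometrically, and $\tilde w_s\to u$ linearly. This proves the theorem with $\kappa=\beta/2$.

**The extensions in Section 4.1.** For sampled averaging, take $r$ copies of each of the four machines, and set $E_k=0$ for the rest. Every possible round map is smooth near $u$, fixes $u$, and preserves the three-dimensional subspace. With positive probability, a round samples exactly the copies of machine 1, and then its map is $\Psi_1$. The same holds for machine 2. The argument above applies with a smaller $p_0$.

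For $d=3$, the eigenvalue $\lambda-\delta$ is simple. Under a small perturbation of the $A_k$, its eigenvector moves continuously and remains a common fixed point. The maps $\Psi_k$ change continuously in $C^1$. The Lipschitz bounds above, with $B$ chosen with some slack, therefore persist. A start with $\|y_0\|\le\varrho/2$ is then attracted with probability at least $1-2^{-\beta}$. ∎

### B.3. Proof of Theorem 3

Here $C$ denotes absolute constants, and $\zeta=\max\{\eta\lambda,\sigma\tau\}\le c/\Lambda^2$ with $c$ sufficiently small.

Number all local steps consecutively by $t$, so that the anchor of step $t$ is $w_{\bar t}$ with $\bar t=m\lfloor t/m\rfloor$. By Lemma 1, the surrogate gradient is

$$G_t=Hw_t-g_tw_t+\beta_t,\qquad g_t=g(w_t),\qquad\beta_t=P_{w_t}Q(w_t-w_{\bar t}).$$

Put $\theta_t=\eta\|G_t\|\le5\zeta$ and $\eta_t=\eta/(\theta_t\cot\theta_t+\eta g_t)$, with $0\cot 0=1$. Then $|\eta_t-\eta|\le C\zeta\eta$, and $w_{t+1}$ is a positive multiple of $w_t-\eta_t(Hw_t+\beta_t)$. We may therefore write $w_t=z_t/r_t$, where $r_t=\|z_t\|$, $z_0\sim N(0,I)$, and

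$$z_{t+1}=(I-\eta H)z_t+e_t,\qquad e_t=r_t\big[\eta Hw_t-\eta_t(Hw_t+\beta_t)\big].$$

Since $\|\eta H(I-\eta H)^j\|\le1/(j+1)$, any sequence obeying a recursion of this form satisfies, for $t_0\le t_1<mS$,

$$\sum_{t=t_0}^{t_1}\eta\|Hz_t\|\le\Lambda\Big(\|z_{t_0}\|+\sum_{t_0\le t<t_1}\|e_t\|\Big). \tag{11}$$

We consider only starts with $r_0\le\sqrt{2d/p}$, which excludes probability at most $p/2$. Let $\vartheta=p/8$. Call a start *bad* if $r_t<\vartheta$ for some $t\le mS$. Let $t_*$ be the first such time, or $mS$ if there is none.

**Step 1: one orbit.** We claim that

$$\sum_{t<t_*}\big(\eta\|Hw_t\|+\theta_t\big)\le C\Lambda^2,\qquad\sum_{t<t_*}\frac{\|e_t\|}{r_t}\le C\zeta\Lambda^2\le\frac1{100}. \tag{12}$$

We have $\|\beta_t\|\le2\sigma\sum_{\bar t\le i<t}\theta_i$ and $\theta_t\le\eta\|Hw_t\|+\eta\|\beta_t\|$. Summing over any initial time interval gives

$$\sum\theta_t\le2\sum\eta\|Hw_t\|,\qquad\sum\|e_t\|/r_t\le C\zeta\sum\eta\|Hw_t\|. \tag{13}$$

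Suppose inductively that $t_1<t_*$ and $\sum_{t<t_1}\|e_t\|/r_t\le\frac1{100}$. Then $r_t\le2r_i$ for $i\le t\le t_1$. Split $[0,t_1]$ into epochs, starting a new one when $r_t$ falls below half its value at the start of the current epoch. There are at most $C\Lambda$ epochs. By (11), each contributes at most $C\Lambda$ to $\sum_{t\le t_1}\eta\|Hw_t\|$. Now (13) closes the induction and proves (12). In particular, $r_t\le2r_i$ for $i\le t\le t_*$.

**Step 2: two orbits.** Take two starts with $z_0-z_0'=av$, and mark the second orbit by primes. Suppose $t_*\le t_*'$. All sums below run over $t<t_*$. Define

$$\Delta_t=z_t-z_t',\qquad u_t=w_t-w_t',\qquad\bar\Delta=\max_{t\le t_*}\|\Delta_t\|,\qquad Z=\Lambda^2\bar\Delta+\sum\eta\|H\Delta_t\|.$$

From $r_tu_t=\Delta_t+(r_t'-r_t)w_t'$ and (12), we get

$$r_t\|u_t\|\le2\bar\Delta,\qquad\sum\eta r_t\|Hu_t\|\le CZ.$$

The definitions give $|g_t-g_t'|\le2\|Hu_t\|$ and the following bounds:

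$$\begin{aligned}
\|G_t-G_t'\|&\le3\|Hu_t\|+\|Hw_t'\|\|u_t\|+\|\beta_t-\beta_t'\|,\\
\|u_{t+1}-u_t\|&\le C\eta\|G_t-G_t'\|+\theta_t^2\|u_t\|,\\
\|\beta_t-\beta_t'\|&\le2\sigma\|u_t-u_{\bar t}\|+C\sigma\big(\|u_t\|+\|u_{\bar t}\|\big)\|w_t'-w_{\bar t}'\|,\\
|\eta_t-\eta_t'|&\le C\eta^2\big(\|Hu_t\|+\|G_t-G_t'\|\big).
\end{aligned}$$

Let $\Sigma_G=\sum\eta r_t\|G_t-G_t'\|$ and $\Sigma_\beta=\sum\eta r_t\|\beta_t-\beta_t'\|$. The first bound gives $\Sigma_G\le CZ+\Sigma_\beta$.

In the third bound, write $u_t-u_{\bar t}$ and $w_t'-w_{\bar t}'$ as sums of increments. Each increment occurs for at most $m$ values of $t$. The second bound, (12) and $r_t\le2r_i$ then give $\Sigma_\beta\le C\sigma\tau(\Sigma_G+Z)$. Hence $\Sigma_G\le CZ$ and $\Sigma_\beta\le C\zeta Z$.

Now

$$e_t-e_t'=(r_t-r_t')\frac{e_t'}{r_t'}+r_t\big[(\eta-\eta_t')Hu_t-\eta_t'(\beta_t-\beta_t')-(\eta_t-\eta_t')(Hw_t+\beta_t)\big].$$

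Using $\eta\|Hw_t+\beta_t\|\le5\zeta$ and the bounds above, we obtain

$$\Sigma_e:=\sum\|e_t-e_t'\|\le C\zeta Z.$$

On the other hand, $\bar\Delta\le|a|+\Sigma_e$, and (11) applied to $\Delta_t$ gives $Z\le2\Lambda^2(|a|+\Sigma_e)$. For small $c$, it follows that $\Sigma_e\le|a|/10$. Since $Hv=0$,

$$\|\Delta_{t_*}-av\|\le|a|/10. \tag{14}$$

**Step 3: bad starts are rare.** Suppose both starts are bad and $|a|\ge10\vartheta$. By (14), $\|z'_{t_*}+av\|\le|a|/5$. Between times $t_*$ and $t_*'$, the coordinate $v^\top z_t'$ changes only through the terms $e_t'$. By (12), this change is at most $2r'_{t_*}/100\le|a|/40$. So $r'_{t_*'}\ge|a|/2>\vartheta$, a contradiction.

On each line parallel to $v$, the bad starts therefore lie in an interval of length $10\vartheta$. Their Gaussian measure is at most $4\vartheta=p/2$.

**Step 4: the error on other starts.** Since $(I-\eta H)^2\preceq I-\eta H$,

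$$r_{t+1}\le r_t\exp\big(-\tfrac12\eta g_t+\|e_t\|/r_t\big).$$

If the start is not bad, then $r_{mS}\ge\vartheta$, and (12) gives

$$\sum_{t<mS}\eta g_t\le C\Lambda. \tag{15}$$

Write $\tilde g_s=g(\tilde w_s)$, which is nonincreasing in $s$. The surrogate decreases during a round, and $\gamma\ge\frac45$. By (8) and Lemma 2, every step $t$ of round $s$ therefore satisfies

$$\tilde g_{s+1}\le g_t+\frac{2(1-\gamma)}\gamma(\tilde g_s-\tilde g_{s+1})\le g_t+\tfrac12(\tilde g_s-\tilde g_{s+1}).$$

So in any round with $\tilde g_s\le2\tilde g_{s+1}$, all steps have $g_t\ge\tilde g_S/2$.

If $\tilde g_S\le1/(\eta mS)$, there is nothing to prove. Otherwise, since $\tilde g_0\le1/\eta$, at most $\log_2(mS)\le S/2$ rounds have $\tilde g_s>2\tilde g_{s+1}$. Then (15) gives $\eta mS\,\tilde g_S/4\le C\Lambda$, as required. ∎
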